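# Towards Insensitivity to Speedup Functions in Parallel Job Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

When malleable jobs share one speedup function and have exponential sizes, dividing the cores equally (EQUI) is optimal, and its performance is given by a birth–death chain. With several speedup functions, optimal performance is known only numerically, asymptotically, or in special cases. We ask whether a mixed workload can be scheduled as well as its *pooled* version, the single-class exponential workload with the same mean runtime on every number of cores. We assume Poisson arrivals and observable job classes.

For Amdahl's law and exponential sizes with a common mean, the answer is yes, at every stable load and for any number of classes. On two or more cores, a simple policy strictly beats the pooled optimum unless all classes coincide. A single speedup function is therefore the worst case.

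For general size distributions, we construct a policy from matrix permanents under which the number of jobs has *exactly* the pooled birth–death distribution. This policy fits on the given cores when all speedup functions have the form $\min\{k,K\}$, or when all have the form $1/(a+b/k)$ for every $k>0$. For arbitrary concave speedup functions, it fits on cores that are $3/2$ times as fast. A four-core example shows that, at the original speed, concavity alone does not suffice.

## 1 Introduction

### The Cost of Mixing Workloads

A scheduler with $n$ cores must decide how many to give each job, knowing that extra cores bring diminishing returns. Berg, Dorsman and Harchol-Balter [1] solved this problem for jobs with exponential sizes and a common speedup function. The optimal policy is EQUI, and its mean response time has an explicit formula.

Most machines run a mixture of programs. The problem then becomes a Markov decision process with one dimension per class, and the formula is lost.

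There is a tempting shortcut. One measures the average runtime on $k$ cores over all jobs, pretends that a single program has this runtime curve, and applies the formula for EQUI. For the fixed-width policy Random-Chunk of [1], averaging of this kind is exact, because a processor-sharing queue sees only the mean service requirement.

For malleable jobs, two effects compete. The scheduler can exploit the differences between jobs. On the other hand, a mixture has more variable runtimes, and poorly parallelizable jobs linger and become overrepresented in the system. This paper asks whether the performance predicted by the shortcut can actually be achieved.

### Prior Work

The closest work is Section 5.7 of [1]. It considers two equally frequent Amdahl classes with parameters $p_1,p_2$. Observation 2 there predicts, without proof, that the optimal mean response time falls as $|p_1-p_2|$ grows with $p_1+p_2$ fixed. The authors point to a related benefit of service-rate variability in single-server queues [11].

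Later queueing work treats special speedup functions or limiting regimes. For speedups $\min\{k,K\}$ and a common exponential size distribution, serving the least parallelizable jobs first is optimal [2, 3]. Li, Harchol-Balter and Berg [10] solve the multiclass problem in the mean-field limit. Their convex program implies that mixing is harmless in that limit, since all classes may be given the same width. We will see that this conclusion can fail for finite $n$. Bodas et al. [4] study how to learn the speedup parameters in the model of [1].

In the worst-case literature, Edmonds [9] proved that EQUI is constant-competitive when its cores have speed $2+\varepsilon$. Our speed augmentation results use a different benchmark and compare entire distributions.

We also draw on the theory of insensitive networks. We use the product form for balanced service rates [5, 12], and the idea of bounding a monotone network by a balanced one [6]. For speedups $\min\{k,K\}$, the balanced fairness allocation already has an exact recursive analysis [7]. Permanents appear as normalizing constants of certain closed LCFS networks in [8]. To our knowledge, their use to define a scheduling policy is new.

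### Our Model

There are $n$ cores and finitely many job classes. Class $i$ jobs arrive as a Poisson process of rate $\Lambda_i>0$, and $\Lambda=\sum_i\Lambda_i$. Their sizes are independent copies of $X_i$, which has finite positive mean. An expectation without a class index refers to a random arrival. The load is $\rho=\Lambda\mathbb E[X]/n$.

On $k$ cores, where $k\ge0$ is real, a class $i$ job runs at speed $s_i(k)$. Each $s_i$ is non-decreasing, concave and positive for $k>0$, with $s_i(0)=0$. In particular, $s_i(k)/k$ is non-increasing. We also write $s_j$ for the speedup function of a job $j$.

A policy observes classes but not sizes. It may change allocations at any time, and may run a job more slowly than its cores allow.

We call $s$ *standard* if $s(k)=k$ for $k\le1$, which is the time-sharing convention of [1]. Three families will be important:

- **Amdahl's law:** $s(k)=\min\{k,\,1/(1-p+p/k)\}$ with $p\in[0,1]$. This is the standard version used in [1].
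- **Smooth Amdahl functions:** $s(k)=1/(a+b/k)$ for all $k>0$, with $a\ge0$ and $b>0$. For $(a,b)=(1-p,p)$, this differs from Amdahl's law only below one core.
- **Threshold functions:** $s(k)=\min\{k,K\}$ with $K\ge1$.

#### The Problem

The *mean runtime curve* of the workload is
$$\tau(k)=\sum_i\frac{\Lambda_i}{\Lambda}\,\frac{\mathbb E[X_i]}{s_i(k)},\qquad\text{and we write }\tau_N=\tau(n/N)\text{ with a subscript for }N\text{ jobs}.$$
The *pooled workload* has a single class with arrival rate $\Lambda$, exponential sizes of mean $\mathbb E[X]$, and speedup function $\mathbb E[X]/\tau(k)$. This function is a weighted harmonic mean of the $s_i$, so it is concave.

Under EQUI, the number of pooled jobs is a birth–death chain whose stationary distribution satisfies
$$N\pi_N=\Lambda\tau_N\,\pi_{N-1}.\tag{1}$$
We assume throughout that $\lim_N\Lambda\tau_N/N<1$. For standard speedup functions, this says $\rho<1$. Let
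$$g=\sum_N N\pi_N,\qquad T^{\rm pool}=g/\Lambda .$$
EQUI is optimal for the pooled workload [1, Theorem 2.3]. That proof needs only concavity, which bounds the departure rate with $N$ jobs by $N/\tau_N$.

Let $T$ denote response time and OPT the optimal policy for the original workload. Our question is: **when is $\mathbb E[T]^{\rm OPT}\le T^{\rm pool}$?**

### Contributions

#### Contribution 1: One Speedup Function Is the Worst Case

For Amdahl's law with exponential sizes of a common mean, we give a policy, PROP, that achieves $\mathbb E[T]\le T^{\rm pool}$ without knowing the arrival rates (Theorem 2.4). This proves the prediction of [1] when one of the two workloads being compared is homogeneous, and extends that case to any number of classes.

#### Contribution 2: A Doubly Insensitive Policy

We define speeds, called PERM, under which the distribution of the number of jobs depends on sizes *and* speedup functions only through $\tau$ (Theorem 3.1). These speeds can be delivered by $n$ cores when all classes have threshold functions, or all have smooth Amdahl functions (Theorem 3.4). This gives closed-form response times for general size distributions (Corollary 3.5).

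#### Contribution 3: Arbitrary Speedup Functions

For any concave speedup functions and any size distributions, PERM is feasible on cores of speed $3/2$. Plain EQUI on cores of speed 2 has stochastically no more jobs than the pooled system (Theorem 4.1). At speed 1, every policy can be strictly worse than $T^{\rm pool}$ (Theorem 4.2).

## 2 PROP: Heterogeneity Helps under Amdahl's Law

In this section, $n\ge2$, all classes follow Amdahl's law, and all sizes are exponential with a common mean, which we scale to 1. The pooled workload follows Amdahl's law with parameter $\bar p=\mathbb E[p]$. Writing $\gamma_N=(1-N/n)^+$, we have
$$\tau_N=1-\bar p\gamma_N\quad(N\le n),\qquad \tau_N=N/n\quad(N\ge n).$$

### 2.1 The PROP Policy

With $N\ge n$ jobs present, PROP gives each job $n/N$ cores. With $N<n$ jobs, it allocates in proportion to the parallelizable fractions, subject to a floor of one core:
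$$k_j=\max\{1,\theta p_j\},\qquad\text{where }\theta\text{ is chosen so that }\sum_jk_j=n.$$
If every job present has $p_j=0$, each receives one core. When all $p_j$ are equal, PROP produces the same speeds as EQUI.

**Lemma 2.1.** *Consider $1\le N<n$ jobs with average parameter $\hat p$. Let $\kappa=N\hat p/n$ and $\hat\tau=1-\hat p+\kappa$. The speeds $v_j$ under PROP satisfy*
$$\sum_jv_j(1-p_j+\kappa)\ge N\qquad\text{and}\qquad\sum_jv_j\ge N/\hat\tau .$$

*Proof.* Both are equalities if $\hat p=0$. Otherwise $\theta\sum_jp_j\le n$, so $\theta\kappa\le1$. Each job therefore has either $k_j=1$ or $\kappa k_j\le p_j$. Substituting $v_j=k_j/((1-p_j)k_j+p_j)$ gives
$$v_j(1-p_j+\kappa)-(1-p_j+\kappa k_j)=\frac{(1-p_j)(k_j-1)(p_j-\kappa k_j)}{(1-p_j)k_j+p_j}\ge0 .$$
Summing proves the first inequality, since $\sum_j(1-p_j+\kappa k_j)=N-N\hat p+\kappa n=N$.

Next, $v_j$ is non-decreasing in $p_j$, while $1-p_j+\kappa$ is decreasing in $p_j$ and has average $\hat\tau$. Chebyshev's sum inequality gives $\sum_jv_j(1-p_j+\kappa)\le\hat\tau\sum_jv_j$, which proves the second inequality. ∎

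### 2.2 The Pooled Value Function

We will compare the two workloads using the relative value function of the pooled chain, corrected to first order in the parameters of the jobs present. The increments of that value function are
$$\Delta_N=\frac{1}{\Lambda\pi_{N-1}}\sum_{\ell\ge N}\pi_\ell(\ell-g)>0,\qquad N\ge1.\tag{2}$$
Let $c_N=\Delta_N/\tau_N$ and $h_N=\gamma_Nc_N$. From (1) and (2),
$$\Lambda\Delta_{N+1}=\Lambda\tau_{N+1}c_{N+1}=g+N(c_N-1),\qquad N\ge0.\tag{3}$$
Here and below, a term with coefficient zero is omitted.

**Lemma 2.2.** *We have $c_1\le\dots\le c_n$ and $h_1>h_2$. Moreover, $0\le h_{N-1}-h_N\le c_{N-1}/n$ for all $N\ge2$.*

*Proof.* See Appendix 6.1. ∎

The next lemma provides the correction. Informally, $u_N$ is the marginal value of making one of $N$ jobs more parallelizable.

**Lemma 2.3.** *There is a bounded non-negative sequence $u_0=u_1,u_2,\dots$ whose differences $\delta_N=u_{N-1}-u_N$ satisfy*
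$$u_{N-1}=h_N+N\delta_N-\Lambda\tau_N\delta_{N+1},\qquad N\ge1.\tag{4}$$
*Furthermore, $\delta_N\ge0$ for all $N$, $\delta_2>0$, and $\delta_N\le c_N/n$ for $N\le n$.*

*Proof.* See Appendix 6.2. ∎

### 2.3 Proving that PROP Beats the Pooled System

**Theorem 2.4.** *Let $n\ge2$ and $\rho<1$. Suppose all classes follow Amdahl's law and have exponential sizes with a common mean. Then*
$$\mathbb E[T]^{\rm PROP}\le T^{\rm pool},$$
*with equality if and only if all classes have the same parameter.*

*Proof.* For a set $S$ of $N$ jobs, define
$$W(S)=\sum_{\ell=1}^N\Delta_\ell-u_N\sum_{j\in S}(p_j-\bar p).$$
Let $\mathcal A$ be the generator under PROP. We show that $N+\mathcal AW(S)\le g$ in every state. For $N=0$, this holds with equality by (3).

Fix a state with $N\ge1$ and average parameter $\hat p$, and put
$$z=\hat p-\bar p,\qquad\hat\tau=\tau_N-\gamma_Nz,\qquad\xi=\Lambda\tau_N\delta_{N+1}\ge0.$$
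For $N<n$, this $\hat\tau$ agrees with the one in Lemma 2.1.

An arriving job has mean parameter $\bar p$, so arrivals contribute $\Lambda\Delta_{N+1}+\Lambda\delta_{N+1}Nz$ to $\mathcal AW$. The departure of job $j$ decreases $W$ by
$$D_j=\Delta_N+N\delta_Nz-u_{N-1}(p_j-\bar p).$$
By (4), the average of the $D_j$ is $\bar D=c_N\hat\tau+\xi z$. By (3),
$$N+\mathcal AW(S)=g+N\Big(c_N+\frac{\xi z}{\tau_N}\Big)-\sum_jv_jD_j.\tag{5}$$

*Case $N\ge n$.* Every job has speed $1/\tau_N$, and $\hat\tau=\tau_N$. The right side of (5) therefore equals $g$.

*Case $N<n$.* With $\kappa=N\hat p/n$, we can write
$$D_j=u_{N-1}(1-p_j+\kappa)+R,\qquad R=\bar D-u_{N-1}\hat\tau.$$
Substituting (4) and using Lemma 2.3,
$$R=N\hat\tau\Big(\frac{c_N}{n}-\delta_N\Big)+\xi(1-\bar p+\kappa)\ge0.$$
Thus $D_j$ is a non-negative combination of the two sets of weights in Lemma 2.1, and
$$\sum_jv_jD_j\ge Nu_{N-1}+\frac{NR}{\hat\tau}=\frac{N\bar D}{\hat\tau}=N\Big(c_N+\frac{\xi z}{\hat\tau}\Big).$$
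Since $\tau_N-\hat\tau=\gamma_Nz$, equation (5) yields
$$N+\mathcal AW(S)\le g-\frac{N\Lambda\delta_{N+1}\gamma_N}{\hat\tau}\,z^2.\tag{6}$$

When $N\ge n$, jobs depart at total rate $n>\Lambda$. The chain is therefore positive recurrent, and $N$ has a geometric tail. Transition rates are bounded, and $W=O(N^2)$ because $\Delta_N$ is affine for $N\ge n$ (Appendix 6.1). Hence $\mathbb E[\mathcal AW]=0$ in stationarity, and $\mathbb E[N]\le g$.

If some class has $p_i\ne\bar p$, then the last term of (6) is nonzero in the state with one job of that class, because $\delta_2>0$. The inequality is then strict. If all parameters agree, PROP acts as EQUI. Little's law completes the proof. ∎

**Corollary 2.5.** *In the setting of Theorem 2.4, fix $n$, $\Lambda$ and $\bar p$. The optimal mean response time is largest when all jobs have parameter $\bar p$, and only then. In particular, for two equally frequent classes it has a strict maximum at $p_1=p_2$ on each diagonal $p_1+p_2=\text{const}$.*

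*Proof.* For the homogeneous workload, $\mathbb E[T]^{\rm OPT}=T^{\rm pool}$. For any other workload, $\mathbb E[T]^{\rm OPT}\le\mathbb E[T]^{\rm PROP}<T^{\rm pool}$. ∎

## 3 PERM: An Insensitive Policy

We now allow arbitrary size distributions, which may differ between classes. Rather than beating the pooled system, we aim to reproduce it exactly.

For a job $j$ and real $y>0$, let $t_j(y)=1/s_j(n/y)$. This is the time per unit of work when the job receives a $1/y$ share of the machine. For a set $S$ of $N$ jobs, define
$$\Psi(S)=\frac1{N!}\sum_{\sigma}\prod_{j\in S}t_j(\sigma(j)),\qquad\Psi(\emptyset)=1,$$
where $\sigma$ ranges over bijections from $S$ to $\{1,\dots,N\}$. Thus $N!\,\Psi(S)$ is the permanent of the matrix $[t_j(\ell)]$. PERM runs job $j$ at speed
$$v_j=\frac{\Psi(S\setminus j)}{\Psi(S)}.$$

PERM uses neither the arrival rates nor the size distributions. For identical jobs, $v_j=s(n/N)$, so it reduces to EQUI. We first analyze these speeds, and then ask whether $n$ cores can deliver them.

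### 3.1 Insensitivity of PERM

We use the following result, proved in [5] for phase-type sizes and in [12] for general sizes. Let $\mathbf x$ be the vector of class counts, and let $\nu_i=\Lambda_i\mathbb E[X_i]$. Suppose each class $i$ job runs at speed $\Psi(\mathbf x-e_i)/\Psi(\mathbf x)$ for some positive function $\Psi$. If
$$G=\sum_{\mathbf x}\Psi(\mathbf x)\prod_i\frac{\nu_i^{x_i}}{x_i!}<\infty,$$
then the stationary probability of $\mathbf x$ is its summand divided by $G$.

**Theorem 3.1.** *If jobs run at the PERM speeds, then for any speedup functions and size distributions, the stationary number of jobs has the pooled distribution $\pi$ of (1). Hence $\mathbb E[T]=T^{\rm pool}$. The mean response time of class $i$ is*
$$\mathbb E[T_i]=\frac{\mathbb E[X_i]}{\Lambda}\sum_{\ell\ge1}\frac{\Pr(N\ge\ell)}{\tau_\ell\,s_i(n/\ell)}.$$

*Proof.* Sum the terms of $G$ with $N$ jobs, listing the jobs' classes in order. Every bijection $\sigma$ contributes the same amount, so the total is
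$$\frac1{N!}\sum_{i_1,\dots,i_N}\ \prod_{\ell=1}^N\frac{\nu_{i_\ell}}{s_{i_\ell}(n/\ell)}=\frac1{N!}\prod_{\ell=1}^N\sum_i\frac{\nu_i}{s_i(n/\ell)}=\frac1{N!}\prod_{\ell=1}^N\Lambda\tau_\ell .$$
These weights satisfy (1), and they are summable by our stability assumption.

The mean number of class $i$ jobs is $\nu_i\,\partial\log G/\partial\nu_i$. Applying $\nu_i\,\partial/\partial\nu_i$ multiplies the $N$th weight by $\sum_{\ell\le N}\nu_i/(\Lambda\tau_\ell s_i(n/\ell))$. Little's law gives the formula. ∎

**Remark 1.** The permanent is forced. Suppose a function $\Psi$, with $\Psi(\emptyset)=1$ and not depending on the arrival rates, reproduces the pooled value of $\Pr(N=0)=1/G$ for all small arrival rates. Its power series $G$ then equals the one above, and comparing coefficients determines $\Psi$.

### 3.2 When $n$ Cores Suffice

**Lemma 3.2.** *In any state with $N\ge1$ jobs, the PERM speeds satisfy*
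$$\sum_jv_jt_j(N)=N\qquad\text{and}\qquad\frac1{v_j}\ge\frac1N\sum_{\ell=1}^Nt_j(\ell).\tag{7}$$

*Proof.* Expanding the permanent along its last column gives $N\Psi(S)=\sum_jt_j(N)\Psi(S\setminus j)$, which is the identity.

Now let $P_\ell$ be the permanent with row $j$ and column $\ell$ deleted. Entries are non-decreasing along each row, so $P_\ell\ge P_N=(N-1)!\,\Psi(S\setminus j)$. Expanding along row $j$ gives
$$N!\,\Psi(S)=\sum_\ell t_j(\ell)P_\ell\ge P_N\sum_\ell t_j(\ell),$$
which is the inequality. ∎

For smooth Amdahl functions we need one more fact. It says that PERM gives a more parallelizable job more cores, but not so many that the job uses them less efficiently than a less parallelizable job does.

**Lemma 3.3.** *Suppose $t_j(\ell)=x_j+\ell$ for all jobs, where $x_j\ge0$, and let $w_j=1/v_j-x_j$. If $x_j\ge x_{j'}$, then $w_j\ge w_{j'}$ and $v_jw_j\le v_{j'}w_{j'}$.*

*Proof.* See Appendix 6.3. ∎

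**Theorem 3.4.** *The PERM speeds can be delivered by $n$ cores in every state if (a) all classes have threshold functions, or (b) all classes have smooth Amdahl functions. In either case $\mathbb E[T]^{\rm OPT}\le T^{\rm pool}$, for any size distributions.*

*Proof.* (a) Since $t_j(\ell)\ge1/K_j$, the inequality in (7) gives $v_j\le K_j$. Job $j$ therefore needs exactly $v_j$ cores. Since $t_j(N)\ge N/n$, the identity in (7) gives $\sum_jv_j\le n$.

(b) Multiplying $s_j$ by a constant multiplies $v_j$ by that constant and leaves the other speeds unchanged. We may therefore assume $t_j(y)=x_j+y$, where $x_j=na_j/b_j$. By (7), $w_j\ge(N+1)/2>0$. Since $t_j(w_j)=1/v_j$, job $j$ needs exactly $n/w_j$ cores.

The identity in (7) reads $\sum_jv_j(x_j+N)=N$, so
$$\sum_jv_jw_j=\sum_j(1-x_jv_j)=N\sum_jv_j .$$
By Lemma 3.3, the sequences $1/w_j$ and $v_jw_j$ are similarly ordered. Chebyshev's sum inequality gives
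$$\Big(\sum_j\frac1{w_j}\Big)\Big(\sum_jv_jw_j\Big)\le N\sum_jv_j .$$
Hence $\sum_jn/w_j\le n$. ∎

### 3.3 Amdahl's Law with General Size Distributions

**Corollary 3.5.** *Let the size distributions be arbitrary and class-dependent.*

*(a) For smooth Amdahl functions with $\Lambda\mathbb E[bX]<n$, the number of jobs under PERM is negative binomial, and*
$$\mathbb E[T]^{\rm PERM}=\frac{\mathbb E[aX]+\mathbb E[bX]/n}{1-\Lambda\mathbb E[bX]/n}.$$
*This is the maximum of $\mathbb E[T]^{\rm OPT}$ over all smooth Amdahl workloads with the given $\Lambda$, $\mathbb E[aX]$ and $\mathbb E[bX]$.*

*(b) For the standard Amdahl's law with $\rho<1$, there is a policy with*
$$\mathbb E[T]=\frac{\mathbb E[(1-p)X]+\mathbb E[X]/n}{1-\rho}.$$

*Proof.* (a) Here $\Lambda\tau_N=A+BN$, with $A=\Lambda\mathbb E[aX]$ and $B=\Lambda\mathbb E[bX]/n$. So (1) defines a negative binomial distribution, and summing (1) gives $g=A+B(g+1)$. The maximum is attained by the pooled workload, which is itself a smooth Amdahl workload.

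(b) For every $k>0$, Amdahl's law gives speed at least $1/(1-p+1/k)$. Run PERM for the smooth functions with $(a,b)=(1-p,1)$, and apply (a). ∎

**Remark 2.** Theorem 3.4 does not extend to the standard Amdahl's law, which is why Section 2 needs a different argument. Take $N=n=2$ and $p_1<p_2<1$. Then (7) gives $v_1+v_2=2$, which two cores can deliver only if $v_1=v_2=1$. However, $v_1/v_2=t_2(1)/t_1(1)\ne1$.

## 4 Arbitrary Speedup Functions

### 4.1 Faster Cores Suffice

We say that the cores have speed $\alpha$ if a job on $k$ of them runs at speed $\alpha s(k)$. In the next theorem, the benchmark $\pi$ is still the pooled distribution at speed 1.

**Theorem 4.1.** *For any concave speedup functions and any size distributions:*

*(a) The PERM speeds can be delivered by $n$ cores of speed $3/2$. On such cores, the number of jobs can thus be given exactly the distribution $\pi$.*

*(b) Under EQUI on $n$ cores of speed 2, the stationary number of jobs is stochastically dominated by $\pi$.*

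*Proof.* The function $t_j(y)$ is non-decreasing and $t_j(y)/y$ is non-increasing. Hence $t_j(\ell)\ge t_j(y)\min\{1,\ell/y\}$. For $0<y\le N$, inequality (7) gives
$$\frac1{v_j}\ge\frac{t_j(y)}N\int_0^N\min\{1,\ell/y\}\,d\ell=t_j(y)\Big(1-\frac{y}{2N}\Big).\tag{8}$$

(a) Let $r_j=v_jt_j(N)$, and give job $j$ exactly $k_j=r_jn/N$ cores. These allocations sum to $n$ by (7). There are three cases.

- If $r_j\le1$, concavity gives $s_j(k_j)\ge r_js_j(n/N)=v_j$.
- If $1<r_j\le3/2$, monotonicity gives $s_j(k_j)\ge v_j/r_j\ge2v_j/3$.
- If $r_j>3/2$, then (8) with $y=N/r_j$ gives $s_j(k_j)\ge v_j(1-1/(2r_j))\ge2v_j/3$.

In each case, cores of speed $3/2$ suffice.

(b) Taking $y=N$ in (8) gives $v_j\le2s_j(n/N)$. Start two systems empty and give them the same arrivals and sizes. One uses the PERM speeds, and the other uses EQUI at speed 2.

Suppose that no job has more remaining work in the second system than in the first. Then their job sets satisfy $S'\subseteq S$, and every $j\in S'$ has speed
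$$2s_j(n/|S'|)\ge2s_j(n/|S|)\ge v_j$$
in the second system. By induction over arrivals and departures, the ordering holds at all times. Theorem 3.1 completes the proof. ∎

### 4.2 Heterogeneity Can Hurt

One might expect Theorem 2.4 to follow from concavity alone. It does not.

**Theorem 4.2.** *There are two standard concave speedup functions such that, with $n=4$, exponential sizes of mean 1, and sufficiently small $\Lambda_1=\Lambda_2$,*
$$\mathbb E[T]^{\rm OPT}>T^{\rm pool}.$$

*Proof.* Let $s_1$ interpolate $(0,0),(2,2),(4,3)$ linearly. Let $s_2$ interpolate $(0,0),(1,1),(2,\frac32),(4,\frac{21}{10})$ linearly. Both are constant beyond 4. Put $a_i=1/s_i(4)$ and $d_i=1/s_i(2)-a_i$, so that
$$a_1=\tfrac13,\qquad a_2=\tfrac{10}{21},\qquad d_1=\tfrac16,\qquad d_2=\tfrac4{21}.$$
From (1),
$$T^{\rm pool}=\mathbb E[a]+\Lambda\,\mathbb E[a]\,\mathbb E[d]+O(\Lambda^2).\tag{9}$$

*Two jobs.* Let $D_{ii}=d_i$ and $D_{12}=D_{21}=26/147$. We claim that, for any classes $i,i'$,
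$$\max_{0\le k\le4}\ \big[(a_i+D_{ii'})s_i(k)+(a_{i'}+D_{ii'})s_{i'}(4-k)\big]=2 .$$
For $i=i'$, this follows from concavity and symmetry. For different classes, the expression is $(75s_1(k)+96s_2(4-k))/147$. This is concave, has positive left slope and negative right slope at $k=2$, and equals 2 there.

Assign potential $a_i+a_{i'}+D_{ii'}$ to two jobs of classes $i,i'$, and potential $a_i$ to a single class $i$ job. Under any policy, the potential decreases at expected rate at most the number of these jobs present. It is therefore a lower bound on their expected total remaining response time.

Now suppose the class $i$ job arrives a time $t$ before the other. It is still present at the second arrival with some probability $q\ge e^{-t/a_i}$. Since its speed is at most $1/a_i$, it has spent expected time at least $(1-q)a_i$ in the system by then. The two response times thus have expected sum at least $a_i+a_{i'}+e^{-t/a_i}D_{ii'}$. This holds even if the policy knows all arrival times.

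*The full stream.* Let $L=\Lambda^{-1/2}$. Pair a job with its successor if the gap between them is at most $L$ and the preceding gap exceeds $L$. These pairs are disjoint. A job begins a pair with gap in $dt$ with probability $e^{-\Lambda L}\Lambda e^{-\Lambda t}dt$, for $t\le L$. An unpaired class $i$ job has mean response time at least $a_i$. Integrating over $t$ shows that every policy has
$$\mathbb E[T]\ge\mathbb E[a]+\frac\Lambda4\sum_{i,i'}a_iD_{ii'}-o(\Lambda).$$
The coefficient of $\Lambda$ exceeds the one in (9) by
$$\tfrac14\big[(a_1+a_2)D_{12}-a_1d_2-a_2d_1\big]=\tfrac14\Big(\frac{442}{3087}-\frac{441}{3087}\Big)>0.\qquad∎$$

## 5 Conclusion and Future Work

**Summary:** The birth–death formula for EQUI was derived for one speedup function, but it also governs mixed workloads. Under Amdahl's law with a common exponential size distribution, it is the exact worst case, and PROP meets it. For threshold functions and for smooth Amdahl functions, PERM reproduces the whole distribution of the number of jobs, whatever the size distributions. For arbitrary concave functions, the formula can be unattainable, but cores of speed $3/2$ always attain it.

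**Limitations and Future Work:** Corollary 2.5 compares a mixed workload with the homogeneous one. It does not prove monotonicity along the whole diagonal, so that part of the prediction in [1] remains open. For the standard Amdahl's law with general sizes, Corollary 3.5(b) gives an explicit guarantee that can exceed $T^{\rm pool}$. We do not claim that PROP or PERM is optimal, or that the speeds $3/2$ and 2 are the smallest possible. We also do not know whether PERM is feasible for power laws $s(k)=k^p$.

## 6 Appendix

### 6.1 Proof of Lemma 2.2

Let $q=\rho\bar p<1$ and $\varepsilon_N=c_N-c_{N-1}$. For $1\le N<n$, we have $\Lambda\tau_{N+1}=\Lambda\tau_N+q$.

*Step 1: $c$ is non-decreasing and convex on $\{1,\dots,n\}$.* For all $N\ge0$, we have $\tau_{N+1}\ge\tau_1+\bar pN/n$. Summing (1) gives $g\ge\Lambda\tau_1+qg$. Since $c_1=g/(\Lambda\tau_1)$, it follows that $(1-q)c_1\ge1$.

Subtracting consecutive instances of (3) gives
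$$\Lambda\tau_{N+1}\varepsilon_{N+1}=(N-1)\varepsilon_N+(1-q)c_N-1,\qquad1\le N<n.$$
By induction, $\varepsilon_2,\dots,\varepsilon_n\ge0$. Subtracting again gives
$$\Lambda\tau_{N+1}(\varepsilon_{N+1}-\varepsilon_N)=(N-2)(\varepsilon_N-\varepsilon_{N-1})+2(1-q)\varepsilon_N,\qquad2\le N<n.$$
By induction, $\varepsilon_2\le\dots\le\varepsilon_n$.

*Step 2: a bound from the boundary.* Let $y_N=c_N+(N-1)\varepsilon_N$. By Step 1, this is non-decreasing on $\{1,\dots,n\}$. By (3),
$$y_N=1+\Lambda(\Delta_{N+1}-\Delta_N).$$
For $N\ge n$, equation (2) becomes $\Delta_N=\frac1n\sum_{m\ge0}\rho^m(N+m-g)$. This is affine in $N$ with slope $1/(n(1-\rho))$, so $y_n=1/(1-\rho)$.

For $N\le n$, we therefore have $y_N-1\le\rho y_N$, which means $n(\Delta_{N+1}-\Delta_N)\le y_N$. For $N<n$, we also have $\Delta_{N+1}-\Delta_N=\tau_{N+1}\varepsilon_{N+1}+\bar pc_N/n$. Hence
$$n\tau_{N+1}\varepsilon_{N+1}\le(1-\bar p)c_N+(N-1)\varepsilon_N,\qquad1\le N<n.\tag{10}$$

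*Step 3: $(n-N)\varepsilon_{N+1}\le c_N$ for $1\le N<n$.* For $N=1$, this follows from (10) and $1-\bar p\le\tau_2$. For $N\ge2$, the inductive hypothesis gives $\varepsilon_N\le c_{N-1}/(n-N+1)\le c_N/(n-N+1)$. Then (10) gives
$$n\tau_{N+1}\varepsilon_{N+1}\le c_N\,\frac{(1-\bar p)(n-N+1)+N-1}{n-N+1}=\frac{n\tau_{N-1}c_N}{n-N+1}.$$
Since $\tau_{N-1}\le\tau_{N+1}$, the claim follows.

Finally, for $2\le N\le n$,
$$h_{N-1}-h_N=\frac{c_{N-1}-(n-N)\varepsilon_N}{n}.$$
This is at most $c_{N-1}/n$ by Step 1, and it is positive by Step 3. For $N>n$, the difference is zero. ∎

### 6.2 Proof of Lemma 2.3

Let $Y$ be the birth–death chain on $\{1,2,\dots\}$ with birth rate $\Lambda\tau_N$ and death rate $N-1$. Its rates grow at most linearly, so it does not explode. Define
$$u_N=\mathbb E\Big[\int_0^\infty e^{-t}h_{Y(t)}\,dt\ \Big|\ Y(0)=N\Big].$$
This sequence is bounded and non-negative. Conditioning on the first transition gives $u_N=h_N-\Lambda\tau_N\delta_{N+1}+(N-1)\delta_N$, which is (4).

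By Lemma 2.2, $h$ is non-increasing. Two copies of a birth–death chain can be coupled so that they stay ordered, so $u$ is also non-increasing. Thus $\delta_N\ge0$ and $\delta_N\to0$.

For $N\ge2$, define
$$(\mathcal Lf)_N=(N+\Lambda\tau_{N-1})f_N-\Lambda\tau_Nf_{N+1}-(N-2)f_{N-1}.$$
Subtracting consecutive instances of (4) gives $(\mathcal L\delta)_N=h_{N-1}-h_N$. Taking $N=2$ and using $h_1>h_2$ shows that $\delta_2>0$.

Now let $\beta_N=c_{N-1}/n$. Subtracting consecutive instances of (3) gives $(\mathcal L\beta)_N=(1+c_{N-1})/n$. By Lemma 2.2, the sequence $f=\delta-\beta$ has $(\mathcal Lf)_N<0$ for all $N\ge2$.

Suppose $f$ takes a positive value. Since $\limsup f_N\le0$, it attains a positive maximum at some $N\ge2$. At that $N$,
$$(\mathcal Lf)_N\ge\big(2-\Lambda(\tau_N-\tau_{N-1})\big)f_N\ge(2-\rho)f_N>0,$$
a contradiction. Therefore $\delta_N\le c_{N-1}/n\le c_N/n$ for $2\le N\le n$. Also $\delta_1=0$ by definition. ∎

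### 6.3 Proof of Lemma 3.3

We may assume $N\ge2$ and $j\ne j'$. Let $E_m$ be the average product of an $m$-element subset of $\{1,\dots,N-1\}$, and let $F_m$ be the corresponding average for $\{1,\dots,N\}$. Conditioning on whether the subset contains $N$ gives
$$F_m=(1-m/N)E_m+mE_{m-1}.\tag{11}$$
Since $E_m\le NE_{m-1}$, it follows that $F_m\ge E_m$ for $m\le N-1$.

We also need the inequality
$$E_mF_{m+2}\ge E_{m+1}^2,\qquad0\le m\le N-2.\tag{12}$$
Let $\langle\cdot\rangle$ denote the average over $m$-element subsets of $\{1,\dots,N-1\}$, each weighted by its product. The complement of such a subset has $M=N-1-m\ge1$ elements. Let $U$ be their sum and $U_2\le NU$ the sum of their squares. Extending the subset by one or two elements gives
$$r:=\frac{E_{m+1}}{E_m}=\frac{\langle U\rangle}M\le N,\qquad(M-1)\frac{E_{m+2}}{E_m}=\frac{\langle U^2-U_2\rangle}M\ge Mr^2-Nr .$$
By (11),
$$\frac{F_{m+2}}{E_m}\ge\frac{Mr^2}N-r+(m+2)r\ge\frac{(M+m+1)r^2}N=r^2,$$
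which proves (12).

Let $\omega_m\ge0$ be the elementary symmetric polynomial of degree $N-2-m$ in the $x$-values of the jobs other than $j$ and $j'$. Expanding the products in the definition of $\Psi$ gives
$$\Psi(S\setminus j)=\alpha+\beta x_{j'},\qquad\Psi(S\setminus j')=\alpha+\beta x_j,\qquad\Psi(S)=A+B(x_j+x_{j'})+Cx_jx_{j'},$$
where, with sums over $0\le m\le N-2$,
$$\alpha=\sum\omega_mE_{m+1},\quad\beta=\sum\omega_mE_m,\quad A=\sum\omega_mF_{m+2},\quad B=\sum\omega_mF_{m+1},\quad C=\sum\omega_mF_m .$$
We have $B\ge\alpha$ and $C\ge\beta$. By (12) and the Cauchy–Schwarz inequality, $\beta A\ge\alpha^2$. Together these give
$$\beta\,\Psi(S)\ge(\alpha+\beta x_j)(\alpha+\beta x_{j'}).$$
For $x_j\ge x_{j'}$, we conclude that
$$w_j-w_{j'}=(x_j-x_{j'})\Big(\frac{\beta\,\Psi(S)}{(\alpha+\beta x_j)(\alpha+\beta x_{j'})}-1\Big)\ge0$$
and
$$v_{j'}w_{j'}-v_jw_j=x_jv_j-x_{j'}v_{j'}=\frac{\alpha(x_j-x_{j'})}{\Psi(S)}\ge0.\qquad∎$$
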